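# High-Rate Thresholds of Asymmetric LDPC Decoders With One Stored Bit per Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric update rules have been proposed for low-density parity-check (LDPC) decoders in order to offset asymmetric hardware faults. This paper shows that they also help when the channel is symmetric and the hardware is perfect. The setting is density evolution for regular $(d_v,d_c)$ codes on the binary symmetric channel, with $d_v\ge3$ fixed and $d_c\to\infty$. The decoders are extrinsic, store one bit per check-node message, and recompute variable-node messages when needed. Symmetric decoders of this kind have, at best, the asymptotic threshold of the Gallager B decoder. Asymmetric rules that are the same on all edges gain an asymptotic factor of exactly two. Edge-dependent rules gain a power of $d_c$, and the best threshold over all rules and fixed schedules is determined up to a constant factor. For $d_v=3$, it has order $d_c^{-(1+\sqrt5)/2}$ instead of $d_c^{-2}$. The general construction uses a long serial schedule. Short layered schedules give a polynomial gain for every $d_v\ge3$, and the optimal order for $d_v=4$.

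## I. Introduction

Message storage is a major cost in an LDPC decoder, which motivates very coarse quantization [1]–[4]. In many implementations, only the messages sent by check nodes (CNs) are kept on the edges, and those sent by variable nodes (VNs) are recomputed. The extreme case is a single stored bit per edge, as in the Gallager B decoder [1].

Quantized decoders are usually designed under the symmetry conditions of Richardson and Urbanke [5], which make them treat the values 0 and 1 alike. For decoders with binary messages in both directions, Ardakani and Kschischang [6] showed that a rule minimizing the message error rate on a symmetric channel is symmetric and isotropic. They concluded that Gallager B is the best such decoder for regular codes. Later improvements use finer channel outputs [2] or more bits per message [3], [4].

Density evolution (DE) without symmetry was developed by Wang, Kulkarni and Poor [7] for asymmetric channels. Following work on faulty decoders [8], [9], Dupraz and Leduc-Primeau [10] extended it to asymmetric hardware faults, or *deviations*. They also introduced decoders whose parameters depend on the sign of a message, and showed that these parameters recover part of the loss caused by the deviations.

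In this paper, we ask whether such asymmetry is useful when there is nothing to compensate. We find that it is. A CN that doubts its inputs can store a fixed default value. This increases its error rate, but makes the other value much more trustworthy. The main contributions concern regular codes on the binary symmetric channel (BSC), with $d_v\ge3$ fixed and $d_c\to\infty$:

1. We show that the best decoder that applies a common rule to all edges at each iteration has asymptotically twice the threshold of the best symmetric decoder.
2. We determine the order of the best threshold over all extrinsic decoders with one stored bit per edge and a data-independent schedule. It exceeds the symmetric threshold by a power of $d_c$.
3. We give layered decoders with a polynomial gain, which have the optimal order for $d_v=4$.

Our decoders use three-valued VN messages, which are not stored. They therefore lie outside the model of [6].

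Several ingredients have precedents. Marking a doubtful VN is the idea behind the decoder with erasures of [5]. Koch and Lapidoth [11] showed that asymmetric one-bit quantizers are better at low signal-to-noise ratio, when used with asymmetric signaling. Limits on quantized messages in trees appear in decentralized detection [12] and in reconstruction problems [13]. To our knowledge, the threshold separations and the optimal exponent below are new.

Section II describes the decoders, and Section III states the results. Section IV gives the constructions, and Section V proves the upper bounds. Section VI provides a numerical example and returns to deviations.

## II. One-Bit LDPC Decoders

### A. Decoder model

A codeword $(x_v)$ of a regular $(d_v,d_c)$ code is sent over a BSC with crossover probability $0<p\le1/2$. The outputs $y_v$ remain available throughout decoding. We write
$$k=d_v-1\ge2,\qquad d=d_c-1\ge2 .$$

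A *one-bit decoder* stores a bit $\beta_{c\to v}$ on each edge, initially an independent fair bit. It performs finitely many steps. At each step, a prescribed set of edges is updated simultaneously, and the other edges keep their bits.

To update $\beta_{c\to v}$, let $v_1,\dots,v_d$ be the other neighbors of $c$. Let $\alpha_i$ consist of $y_{v_i}$ and the $k$ *incoming bits* $\beta_{c'\to v_i}$, $c'\ne c$. The old bit is overwritten by
$$\beta_{c\to v}=\Phi(\alpha_1,\dots,\alpha_d).\tag{1}$$
The mapping $\Phi$ may depend on the edge and on the step, and may use fresh independent randomness. Thus (1) covers any extrinsic VN mapping followed by any CN mapping with binary output, with or without memoryless deviations. The final decision $\hat x_v$ depends on $y_v$ and on the $d_v$ bits stored at $v$.

### B. Classes of decoders

A decoder is *symmetric* if, in every update, complementing all bits of any one $\alpha_i$ complements the output in distribution. Any schedule is allowed. This property follows from the symmetry conditions of [5].

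A decoder is *homogeneous* if each step updates all edges with the same mapping, which may change from step to step. This is the setting of [10].

Finally, suppose that the CNs are partitioned into $d_v$ layers and that each VN has one neighbor in every layer, as in Gallager's construction. A decoder is *layered* if each step updates whole layers, with mappings that depend only on the layer and the step.

## III. Density Evolution and Thresholds

### A. Cycle-free analysis

As in [7], [10], we run the decoder on the infinite $(d_v,d_c)$-regular tree, with a uniformly distributed codeword. Given $x_v$, the bits $x_{v_1},\dots,x_{v_d}$ are thus uniform subject to having parity $x_v$.

Whatever the schedule, $\beta_{c\to v}$ depends only on the subtree behind $c$. Hence the $k+1$ components of $\alpha_i$ are independent given $x_{v_i}$, and the $\alpha_i$ are conditionally independent observations of the $x_{v_i}$. A stored bit is described by
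$$e_x=\mathbb P(\beta_{c\to v}\ne x\mid x_v=x),\qquad x\in\{0,1\}.$$

### B. Threshold definition and main results

The threshold of a class of decoders is the supremum of the $p$ such that, for every $\delta>0$, some decoder in the class has $\mathbb P(\hat x_v\ne x_v)\le\delta$ for all $v$. We write $p_{\rm sym}$, $p_{\rm hom}$ and $p_{\rm lay}$ for the three classes above, and $p^*$ for all one-bit decoders. In all asymptotic statements, $k$ is fixed, $d\to\infty$, and constants may depend on $k$.

**Theorem 1.** *We have*
$$p_{\rm sym}=(1+o(1))\,d^{-1-\frac1{k-1}},\qquad p_{\rm hom}=(2+o(1))\,d^{-1-\frac1{k-1}}.$$

The first expression is the Gallager B threshold, and is included as the baseline. For an integer $m\ge1$, let $\theta_m\in(0,1)$ be the positive root of
$$\theta^2+m\theta=m.\tag{2}$$

**Theorem 2.** *With $m=\lfloor k/2\rfloor$, we have*
$$p^*=\Theta\Big(d^{-1-\frac1{k-1+\theta_m}}\Big).$$

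**Theorem 3.** *For $d_v=3$, we have $p_{\rm lay}=\Omega(d^{-5/3})$. For $d_v\ge4$ and $m=\lfloor d_v/4\rfloor$, we have*
$$p_{\rm lay}=\Omega\Big(d^{-1-\frac1{k-1+\theta_m}}\Big).$$
*These bounds are attained by $O(\log\log d)$ steps followed by Gallager A iterations.*

Table I lists the exponents. The constructions for Theorems 2 and 3 work for each fixed codeword. They therefore apply to every regular code of sufficiently large girth, with layers in the case of Theorem 3.

**Table I.** Exponent $a$ in the threshold order $d_c^{-a}$.

| $d_v$ | Symmetric or homogeneous (optimal) | Layered (achieved) | All one-bit decoders (optimal) |
|---|---|---|---|
| 3 | 2 | 1.667 | $(1+\sqrt5)/2\approx1.618$ |
| 4 | 1.5 | 1.382 | $(5-\sqrt5)/2\approx1.382$ |
| 5 | 1.333 | 1.276 | 1.268 |
| 6 | 1.25 | 1.217 | 1.211 |

## IV. Asymmetric Decoders

This section proves the lower bounds in the three theorems.

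### A. Three update rules

Call $v_i$ a *suspect* if all of its $k$ incoming bits differ from $y_{v_i}$. We use the following rules.

- Rule $\mathsf R$ stores $y_{v_1}\oplus\dots\oplus y_{v_d}$.
- Rule $\mathsf G$ stores this parity after complementing the values of the suspects. This is a Gallager A iteration.
- Rule $\mathsf D_b$, with *default* $b\in\{0,1\}$, stores $b$ if there is a suspect, and acts as $\mathsf R$ otherwise.

Only $\mathsf D_b$ is asymmetric. A stored bit has *type* $(u,s;b)$ if, for every codeword, its error probability is at most $s$ when $x_v=b$, and at most $u$ when $x_v\ne b$. It has *error at most $z$* if both bounds equal $z$. We omit $b$ when it is clear from the context.

**Lemma 1.** *Let $0\le m\le k/2$. Suppose that each $v_i$ has $m$ incoming bits of type $(u,s;0)$, $m$ of type $(u,s;1)$, and $k-2m$ with error at most $z$. Set*
$$A=d\,(us)^m z^{k-2m},\qquad B=dp\,\big(m(u+s)+(k-2m)z\big).$$
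*Then $\mathsf G$ gives error at most $A+B$, and $\mathsf D_b$ gives type $(dp+A,\,B;\,b)$. Rule $\mathsf R$ always gives error at most $dp$.*

*Proof.* A *false suspect* is a suspect whose channel value is correct. All of its incoming bits are wrong, so the probability that one exists is at most $A$, for every codeword. A *missed error* is a non-suspect whose channel value is wrong. At least one of its incoming bits is wrong, so the probability that one exists is at most $B$.

Rule $\mathsf G$ is correct if neither exists. When $x_v=b$, rule $\mathsf D_b$ can fail only through a missed error. When $x_v\ne b$, it is correct if all $d$ channel values are correct and there is no false suspect. The bound for $\mathsf R$ is a union bound. ∎

The same proof applies to the codeword-averaged probabilities $e_0,e_1$. With $m=0$, rule $\mathsf G$ maps the bound $z$ to $dz^k+kdpz$. Repeating $\mathsf G$ therefore drives the bound to zero as soon as
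$$dz^{k-1}+kdp<1.\tag{3}$$

### B. Symmetric and homogeneous decoders

Let $g=d^{-1/(k-1)}$, so that $g^k=g/d$, and let $p=\tau g/d$ with $\tau$ fixed. If $\tau<1$, rule $\mathsf R$ gives $z=\tau g$, which satisfies (3) for large $d$. This proves the lower bound on $p_{\rm sym}$.

Now let $\tau<2$. Apply $\mathsf R$ and then $\mathsf D_0$ on all edges. This gives type $(u,s;0)$ with $u=O(g)$ and $s=O(g^2)$. In the third step, store the parity after complementing only the suspects with $y_{v_i}=0$. This is a one-sided form of the asymmetric Gallager B update of [10].

The value used for $v_i$ is wrong with probability at most $p+s^k$ if $x_{v_i}=0$, and at most $kpu$ if $x_{v_i}=1$. Each $x_{v_i}$ is uniform given $x_v$, so
$$e_0,e_1\le\tfrac d2\,(p+s^k+kpu)=(\tau/2+o(1))\,g.\tag{4}$$
This satisfies (3) for large $d$, which proves the lower bound on $p_{\rm hom}$.

### C. Opposite defaults

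A common default helps to correct only half of the channel errors. We now combine bits with opposite defaults. Fix $1\le m\le k/2$, and set
$$\theta=\theta_m,\qquad \lambda=m+\theta,\qquad \kappa=2^{-1-\lambda}k^{-\theta},\qquad q=(\kappa/d)^{1/(k-1+\theta)}.\tag{5}$$
Assume that $dp\le q$, and that $d$ is large enough for $2kq\le1$. Define $u_0=2q$, $s_0=q$, and
$$u_{t+1}=2\max\{q,\ d\,q^{k-2m}(u_ts_t)^m\},\qquad s_{t+1}=kq\,u_t.\tag{6}$$

**Lemma 2.** *We have $s_t\le q$ for all $t$. After $O(\log\log d)$ steps, the sequence $(u_t,s_t)$ is constant and equal to $(2q,2kq^2)$.*

The proof, in Appendix A, follows the product $u_ts_t^\theta$. Equation (2) is the condition under which this product obeys a recursion of its own.

Rule $\mathsf R$ produces type $(u_0,s_0;b)$ for both values of $b$. Suppose that each $v_i$ has $m$ incoming bits of type $(u_t,s_t)$ for each default, and that the others come from $\mathsf R$. Since $s_t\le q\le u_t$, Lemma 1 shows that $\mathsf D_b$ produces type $(u_{t+1},s_{t+1};b)$. The next lemma completes the decoding from the limit of (6).

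**Lemma 3.** *Rule $\mathsf G$, applied with $(u,s,z)=(2q,2kq^2,2q)$, gives error at most $z_1=O(q^{m+1-\theta}+q^2)$. If $k\ge3$, then $z_1$ satisfies (3) for large $d$. If $k=2$, two further applications of Lemma 1 give a bound that satisfies (3) for large $d$.*

*Proof.* The bound on $z_1$ follows from Lemma 1 and $d\le q^{-(k-1+\theta)}$. Also, $kdp\le kq\to0$.

If $m\ge2$, then $z_1=O(q^2)$ and $dz_1^{k-1}=O(q^{k-1-\theta})\to0$.

If $m=1$, then $\theta<2/3$ and $z_1=O(q^{2-\theta})$. For $k\ge3$, this gives $dz_1^{k-1}=O(q^{2-3\theta})\to0$.

For $k=2$, apply $\mathsf D_b$ to bits with error at most $z_1$. Since $dz_1^2=O(q^{3-3\theta})=o(q)$, the result has type $(2q,O(q^{3-\theta});b)$. Rule $\mathsf G$, applied to such bits with opposite defaults, gives $z_2=O(q^{3-2\theta})$. Then $dz_2=O(q^{2-3\theta})\to0$. ∎

### D. Layered schedules

We prove Theorem 3, starting with $d_v\ge4$ and $m=\lfloor d_v/4\rfloor$. Choose two disjoint groups of $2m$ layers. In each group, give default 0 to $m$ layers and default 1 to the others.

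First apply $\mathsf R$ everywhere. The groups then become active in turn. At step $t\ge1$, the active group uses $\mathsf D_b$ with its defaults, and all other layers use $\mathsf R$. An active edge sees, at each $v_i$, the $2m$ bits of the other group and $k-2m$ bits produced by $\mathsf R$. By induction, it has type $(u_t,s_t)$.

Once (6) has reached its limit, perform one more step in which the inactive group keeps its bits. There are now $2m$ layers of type $(2q,2kq^2)$ for each default, and every layer has error at most $2q$. Each edge sees at least $2m-1\ge m$ of these layers for each default. Applying $\mathsf G$ everywhere therefore achieves (3), by Lemma 3. Thus $p_{\rm lay}\ge q/d$.

For $d_v=3$, take instead $q=(4d)^{-2/3}$ and $p\le q/d$, so that $dq^{3/2}=1/4$. For large $d$, Lemma 1 gives the following bounds.

| Step | Layers | Rule | Type or error |
|---|---|---|---|
| 1 | 1, 2, 3 | $\mathsf R$ | $q$ |
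| 2 | 1, 2, 3 | $\mathsf D_0,\mathsf D_0,\mathsf D_1$ | $(\sqrt q/2,\ 2q^2)$ |
| 3 | 1, 2 | $\mathsf D_0,\mathsf D_1$ | $(2q,\ q^{3/2})$ |
| 4 | 3 | $\mathsf D_0$ | $(2q,\ 3q^2)$ |
| 5 | 1 | $\mathsf D_1$ | $(2q,\ 3q^2)$ |
| 6 | 2 | $\mathsf D_0$ | $(2q,\ 3q^2)$ |
| 7 | 2, 3 | $\mathsf G$ | $2q^{3/2}$ |
| 8 | 1 | $\mathsf G$ | $2q^{3/2}$ |

In steps 3 to 7, each updated layer sees two layers with opposite defaults. The final bound $z=2q^{3/2}$ has $dz=1/2$, so (3) holds. ∎

### E. General schedule

We now prove the lower bound in Theorem 2, with $m=\lfloor k/2\rfloor$ and $p\le q/d$ as in (5). The difficulty is that one stored bit serves several updates, which may require different defaults. For instance, the three bits at a VN of degree three cannot have pairwise opposite defaults. We avoid such conflicts by treating nearby edges at different times.

Fix $\delta>0$. Section IV-C, followed by repetitions of $\mathsf G$, gives a finite *recipe* for one edge. The recipe assigns a rule and a type to each edge in a finite part of its computation tree. The leaves use $\mathsf R$, and every other type follows by Lemma 1 from the types one level below.

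Repeat $\mathsf G$ until the error bound $z$ at the root is below $\delta$ and below every other bound in the recipe. A bit with error at most $z$ then qualifies for every type in the recipe.

Color the edges so that edges of the same color have disjoint recipe trees. A greedy coloring needs a number of colors that depends only on the degrees and on the depth of the recipe. Process the colors in turn. For each color, evaluate its recipes from the deepest level to the root, and then declare the roots *finished*.

A finished edge is never overwritten. If it occurs in a later recipe, it already has the required type. By induction, every edge ends with error at most $z$. Taking $\hat x_v$ to be any bit stored at $v$ proves $p^*\ge q/d$. ∎

The number of steps does not depend on the code length, but it is very large.

## V. Upper Bounds on the Threshold

In this section, we complement stored bits if necessary so that $e_0+e_1\le1$. We use two standard facts.

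First, increasing $e_0$ and $e_1$ while keeping $e_0+e_1\le1$ is a degradation. Indeed, the new pair is a convex combination of the old pair, $(1,0)$ and $(0,1)$. Since $\Phi$ may be randomized, we may replace its inputs by any observations of which they are degraded versions.

Second, define the *overlap* of an observation $T$ of a uniform bit by
$$\omega(T)=\sum_t\min\{\mathbb P(t\mid0),\mathbb P(t\mid1)\}.$$
Every binary function of $T$ has $e_0+e_1\ge\omega(T)$. Moreover, $1-\omega(T)=\mathbb E\,|\mathbb P(0\mid T)-\mathbb P(1\mid T)|$, and this posterior difference is multiplicative for a parity of independent bits. The output of (1) therefore satisfies
$$e_0+e_1\ge1-\prod_{i=1}^d\big(1-\omega(\alpha_i)\big).\tag{7}$$

### A. Symmetric and homogeneous decoders

Let $g=d^{-1/(k-1)}$ and $p\ge\tau g/d$. In the symmetric case, fix $1<\zeta<\tau$. In the homogeneous case, fix $1<\zeta<\tau/2$. We show that, for large $d$, every stored bit always satisfies $e_0+e_1\ge2\zeta g$. This holds initially.

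For the induction step, we may improve the channel to $p=\tau g/d$. We may also improve all incoming bits to a common pair $(\zeta_0g,\zeta_1g)$ with $\zeta_0+\zeta_1=2\zeta$. In the homogeneous case, this is possible because all stored bits have the same conditional law. In the symmetric case, every stored bit has $e_0=e_1$, by induction on the steps, and we take $\zeta_0=\zeta_1=\zeta$.

The two outcomes in which $v_i$ is a suspect give
$$\omega(\alpha_i)\ge(1-o(1))\,\frac gd\,\Big[\min\{\tau,\zeta_0^k\}+\min\{\tau,\zeta_1^k\}\Big],$$
uniformly in $\zeta_0,\zeta_1$. In the symmetric case, the bracket equals $2\min\{\tau,\zeta^k\}>2\zeta$. In the homogeneous case, convexity shows that it is at least $\min\{\tau,2\zeta^k\}>2\zeta$. Since $g\to0$, (7) closes the induction.

The same two outcomes, with $d_v$ incoming bits, bound the overlap at the final decision away from zero, independently of the number of steps. This completes the proof of Theorem 1. ∎

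### B. All one-bit decoders

Let $m=\lfloor k/2\rfloor$, $\theta=\theta_m$ and $0<r<1/2$. For a stored bit, write $u=\max\{e_0,e_1\}$ and $s=\min\{e_0,e_1\}$. Call the bit *$r$-limited* if
$$u>\tfrac12\qquad\text{or}\qquad u\,s^\theta\ge r^{1+\theta}.\tag{8}$$
The initial fair bits are $r$-limited. We show that, for suitable $r$ and $p$, every update preserves this property.

An *extremal observation* with parameter $w\in[0,\ln\frac1{2r}]$ is defined as follows. With probability $1/2$, it reveals the codeword bit through separate output symbols. Otherwise, it outputs a bit whose two error probabilities are $re^{w}$ and $re^{-w/\theta}$, in either order.

Every $r$-limited bit is a degraded version of an extremal observation. If $u\le1/2$, then (8) gives $u\ge r$, and the choice $re^w=u$ gives $s\ge re^{-w/\theta}$. If $u>1/2$, the bit is a degraded version of one with error probabilities $1/2$ and $0$. Such a bit can be produced from the revealed values alone.

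We say that an observation *contains* $(\mu,\gamma)$ if some outcome has probability at least $\mu$ under one value of the codeword bit, and at least $\gamma$ under the other. The next two lemmas treat the VN and the CN. They are proved in Appendices B and C.

**Lemma 4.** *Let $c_0=2^{-2k-1}$. A channel output together with $k$ conditionally independent extremal observations contains*
$$\Big(c_0\,r^{k-1+\theta}\,\bar u,\ \ c_0\,p\,(r/\bar u)^{1/\theta}\Big)\qquad\text{for every }\bar u\in[r,1].$$

**Lemma 5.** *Suppose that $d\ge2$ independent uniform bits are observed independently, and that each observation contains $(\mu,\gamma)$, where $0<\gamma\le\mu$. Let an estimate of their parity have conditional error probabilities $u$ and $s$, in either order. If $u\le\min\{1/2,\ d\mu/16\}$, then $s\ge\min\{1,d\gamma\}/200$.*

*Proof of the upper bound in Theorem 2.* Set $K=200/c_0$ and $r=(K/d)^{1/(k-1+\theta)}$. Take $d$ large enough that $r\le1/200$, and let $p\ge Kr/d$.

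Consider an update whose incoming bits are all $r$-limited, and replace them by extremal observations. Let $u\ge s$ be the error probabilities of the output. If $u>1/2$, the output is $r$-limited. Otherwise, put $\bar u=\max\{u,r\}$. By Lemma 4, every $\alpha_i$ contains $(\mu,\gamma)$, where
$$\mu=\frac{200\,\bar u}{d},\qquad \gamma=\frac{200\,r}{d}\Big(\frac r{\bar u}\Big)^{1/\theta}\le\mu .$$
Lemma 5 applies and gives $s\ge r(r/\bar u)^{1/\theta}$. If $u<r$, this reads $s\ge r>u$, which is impossible. Hence $\bar u=u$ and $us^\theta\ge r^{1+\theta}$.

All stored bits thus remain $r$-limited under every schedule. The final decision is based on a degraded version of $y_v$ and $d_v$ extremal observations. Any outcome with no revealed value has probability at least $p\,(r^{1+1/\theta}/2)^{d_v}$ under both values of $x_v$. The bit error probability is at least half of this number, whatever the number of steps. Therefore $p^*\le Kr/d$. ∎

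## VI. Numerical Example and Deviations

### A. The $(3,30)$ code

The gain is already present at design rate $0.9$, with $k=2$ and $d=29$:
$$p_{\rm sym}\le0.0012,\qquad p_{\rm hom}\ge0.0017,\qquad p^*\ge0.0025.$$

For $p=0.0012$, let $\rho=(1-(1-2p)^{29})/2>0.0336$. Then $(\rho/(1-\rho))^2>p/(1-p)$, so two symmetric incoming bits with error $\rho$ never outweigh the channel value. Thus $\omega(\alpha_i)=2p$. By (7), no symmetric decoder brings the error of a stored bit below $\rho$. By degradation, the same holds for larger $p$.

For $p=0.0017$, the first two steps of Section IV-B give $u\le0.1198$ and $s\le0.0049$. Then (4) gives $z\le0.0310$, and the left side of (3) is at most $0.998$.

For $p=0.0025$, we have $dp=0.0725$. Lemma 1 with $m=1$ gives the recursion $u'=dp+dus$, $s'=dp(u+s)$, starting from $u=s=dp$. Rounding upward at each step gives the following values.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
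|---|---|---|---|---|---|---|---|---|
| $u$ | .2250 | .1417 | .1428 | .1206 | .1117 | .1036 | .0990 | .0961 |
| $s$ | .0106 | .0171 | .0116 | .0112 | .0096 | .0088 | .0082 | .0078 |

Rule $\mathsf G$ then gives $z\le0.0293$, and the left side of (3) is at most $0.995$. The schedule of Section IV-E applies.

### B. One-sided deviations

As in the Gallager B model of [10], suppose that each newly written bit changes from 0 to 1 with probability $\epsilon_{01}$, and from 1 to 0 with probability $\epsilon_{10}$. We measure the *message error probability*, meaning the error probability of the best estimate of $x_{v_i}$ from $\alpha_i$. At equal mean deviation rates, one-sided and symmetric deviations can have very different effects.

**Corollary.** *Let $d_v\ge4$ and $m=\lfloor d_v/4\rfloor$. With $q$ as in (5), let $p=q/(2d)$ and $\epsilon=q/2$. If $(\epsilon_{01},\epsilon_{10})=(0,\epsilon)$, a layered decoder reaches message error probability $o(p)$. If $\epsilon_{01}=\epsilon_{10}=\epsilon/2$ and $d$ is large, no one-bit decoder brings it below $p$.*

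*Proof.* In the first case, store each default as a physical 0. A deviation then adds at most $\epsilon$ to $u$ and does not increase $s$. It also adds at most $\epsilon$ to the error of $\mathsf R$. Since $dp+\epsilon=q$, recursion (6) remains valid. Run Section IV-D up to the first use of $\mathsf G$. The estimate that complements the channel value of a suspect has error at most $(A+B)/d$, which is $o(p)$ by Lemma 3.

In the second case, each stored bit has likelihood ratio between $\epsilon/2$ and $2/\epsilon$. The ratio $(\epsilon/2)^k/p$ has order $dq^{k-1}=\kappa q^{-\theta}\to\infty$. The best estimate is therefore $y_{v_i}$. ∎

## VII. Conclusion

For high-rate regular codes on the BSC, with one stored bit per edge, requiring a symmetric decoder costs a power of the check degree in threshold. We determined that power for every fixed $d_v\ge3$, and showed that homogeneous decoders recover only a factor of two. It remains open whether layered schedules reach the optimal order when $d_v\ne4$. The behavior of these decoders on short codes is also left for future work.

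## Appendix A: Proof of Lemma 2

Let $U_t=u_t/q$, $S_t=s_t/q$ and $a=dq^{k-1}=\kappa q^{-\theta}$. Then
$$U_{t+1}=2\max\{1,\ a(U_tS_t)^m\},\qquad S_{t+1}=kq\,U_t .$$
For all $t$, we have $U_t\ge2$ and $S_t\ge2kq$. Let $J_t=U_tS_t^\theta$, so that $J_0=2$. Let $t_0$ be the first $t$ with $a(U_tS_t)^m\le1$.

By (2), $\lambda\theta=m$. For $t<t_0$, it follows that
$$J_{t+1}=2a(kq)^\theta\,U_t^{m+\theta}S_t^m=2\kappa k^\theta J_t^\lambda=(J_t/2)^\lambda .$$
Thus $J_t\le2$ for $t\le t_0$, and $J_t\le2^{-\lambda^{t-1}}$ for $2\le t\le t_0$. Since $J_t\ge q^\theta$, we obtain $t_0=O(\log\log d)$.

For $t\le t_0$, we have $U_t=J_tS_t^{-\theta}\le2(2kq)^{-\theta}$. Hence $S_{t+1}\le(2kq)^{1-\theta}\le1$.

Finally, whenever $a(U_tS_t)^m\le1$, we have $U_{t+1}=2$ and $U_{t+1}S_{t+1}=2kqU_t\le U_tS_t$. The condition therefore holds for all $t\ge t_0$. Consequently, $(U_t,S_t)=(2,2kq)$ for $t\ge t_0+2$. ∎

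## Appendix B: Proof of Lemma 4

Let observation $j$ have parameter $w_j$ and error probabilities $e_{0,j},e_{1,j}\le1/2$. Put $L=\ln(1/r)$ and $w=\max_jw_j\le L$.

For $x\in\{0,1\}$ and $I\subseteq\{1,\dots,k\}$, consider the following outcome $(x,I)$. Nothing is revealed, the channel output is $x$, and observation $j$ equals $x$ exactly when $j\in I$. Its probabilities under $x$ and under $1-x$ are respectively at least
$$c_0\prod_{j\notin I}e_{x,j}\qquad\text{and}\qquad c_0\,p\prod_{j\in I}e_{1-x,j}.\tag{9}$$

Let $X$ be the sum of the $w_j$ over the observations with $e_{1,j}=re^{w_j}$, and let $Y$ be the sum over the others. One of these sums has at most $m$ terms. By (2), $(1/\theta-1)m=\theta$, and so
$$(1/\theta-1)\min\{X,Y\}\le\theta w.\tag{10}$$

*First pair.* We have $\prod_je_{1,j}=r^ke^{X-Y/\theta}$ and $\prod_je_{0,j}=r^ke^{Y-X/\theta}$. By (10), the larger product is at least $r^ke^{-\theta w}$. Taking $I=\emptyset$ in (9), we see that the observation contains
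$$\big(c_0r^ke^{-\theta w},\ c_0p\big).\tag{11}$$

*Second pair.* We claim that it also contains
$$\big(c_0r^{k-1+\theta},\ c_0p\,re^w\big).\tag{12}$$
After relabeling the observations and the two bit values, we may assume that $w_k=w$ and $e_{1,k}=re^w$. Put $X'=X-w$.

For both outcomes $(0,\{k\})$ and $(1,\emptyset)$, the second quantity in (9) is at least $c_0p\,re^w$. Their first quantities are $c_0r^{k-1}e^{E_1}$ and $c_0r^{k-1}e^{E_2}$, where
$$E_1=Y-X'/\theta,\qquad E_2=w-L+X'-Y/\theta .$$
It suffices to show that $\max\{E_1,E_2\}\ge-\theta L$. Inequality (10) remains true with $X'$ in place of $X$.

If $X'\le Y$, then $E_1\ge-\theta w\ge-\theta L$. Otherwise, let $\Delta=X'-Y>0$. Then
$$E_1\ge-\theta w-\Delta/\theta,\qquad E_2\ge\Delta+(1-\theta)w-L .$$
If $\Delta\ge(1-\theta)(L-w)$, the second inequality gives $E_2\ge-\theta L$. If not, the first gives $E_1\ge-\theta L$, because $(1-\theta)/\theta=\theta/m\le\theta$. This proves (12).

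*Choice of the pair.* If $re^w\ge(r/\bar u)^{1/\theta}$, the lemma follows from (12), since $\bar u\le1$. Otherwise, $r^ke^{-\theta w}>r^{k-1+\theta}\bar u$, and it follows from (11), since $r/\bar u\le1$. ∎

## Appendix C: Proof of Lemma 5

In each observation $T_i$, split the relevant outcome in two, so that one part, denoted $*$, has conditional probabilities exactly $\mu$ and $\gamma$. The original observation is a function of the new one.

Let $x$ be the parity, and let $N$ count the indices $i\le d-1$ with $T_i=*$. The first $d-1$ bits and their observations are jointly independent of $x$. Thus $N$ is binomial and independent of $x$, with mean $\nu=(d-1)(\mu+\gamma)/2$. Put $\eta=\gamma/(\mu+\gamma)\le1/2$. The hypotheses give
$$u\le\min\{1/2,\ \nu/4\},\qquad \eta\nu\ge d\gamma/4 .$$

Given $T=(T_1,\dots,T_d)$, the $d$ bits are independent. A bit with $T_i=*$ takes its less likely value with probability $\eta$. Both values of $x$ therefore have posterior probability at least $\xi(N)$, where
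$$\xi(j)=\frac{1-(1-2\eta)^j}{2}\ge\frac{\min\{1,\eta j\}}3 .$$

Let $\beta$ be the estimate. By relabeling, assume that $s=\mathbb P(\beta=1\mid x=0)$ and $u=\mathbb P(\beta=0\mid x=1)$. For every real $j>0$,
$$s=2\,\mathbb E\big[\beta\,\mathbb P(x=0\mid T)\big]\ge\mathbb E\big[\beta\,\xi(N)\mid x=1\big]\ge\xi(j)\big(\mathbb P(N\ge j)-u\big).$$

If $\nu\le16$, take $j=1$. Considering $\nu\le2$ and $2\le\nu\le16$ separately gives
$$\mathbb P(N\ge1)-u\ge1-e^{-\nu}-\min\{1/2,\nu/4\}\ge\nu/44 .$$
Since $\xi(1)=\eta$, we obtain $s\ge\eta\nu/44$.

If $\nu>16$, take $j=\nu/2$. Chebyshev's inequality gives $\mathbb P(N\ge j)\ge3/4$, and hence $s\ge\min\{1,\eta\nu\}/24$.

In both cases, $s\ge\min\{1,d\gamma\}/200$. ∎
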